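\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Promote}{\texttt{Promote}}

\title{Random Bits and Hints in a Permutation-Based\\ Variant of Mastermind}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \textsc{HiddenPermutation} game, the learning version of the \textsc{LeadingOnes} problem, a player has to find a string $z\in\{0,1\}^n$ and a permutation $\pi$ of its positions. Each query is compared with $z$ in the order $\pi$, and the player is told the number of matches before the first mismatch. Afshani et al.\ showed that this takes $\Theta(n\log n)$ queries without randomness and $\Theta(n\log\log n)$ queries with it. We ask how many random bits it takes to cross this gap, and whether bits chosen by a helper who knows the secret would serve better.

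We prove that the query complexity with $r$ random bits is
\[
\Theta\Bigl(\frac{n\log n}{r+1}+n\log\log n\Bigr).
\]
Thus $\Theta(\log n/\log\log n)$ bits are necessary and sufficient for the optimal bound. For unbounded $r$ of smaller order, the complexity is $(1+o(1))\,n\log_2 n/r$, whether the bits are random or chosen by the helper. We also determine the complexity for hints of every length. For example, up to a constant factor, a hint of $0.99n$ bits is worth no more than $\log n/\log\log n$ coin tosses. Finally, we give matching bounds on the exponents of the optimal success and failure probabilities for a fixed number of queries.
\end{abstract}

\section{Introduction}

A gap between the deterministic and the randomized query complexity of a problem shows that coin tosses are useful, but not how many are needed. A strategy that tosses $r$ coins is a list of $2^r$ deterministic strategies, and a hard input has to slow down the list on average. The same list describes a strategy that receives an $r$-bit \emph{hint}, or \emph{advice}, from a helper who knows the input. In that case a hard input has to slow down every member of the list.

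We determine the value of both resources for a guessing game in which randomization is known to save a factor of $\Theta(\log n/\log\log n)$.

\subsection{Problem Description and Summary of Main Results}

Write $[n]=\{1,\dots,n\}$ and $[0..n]=\{0,\dots,n\}$. All logarithms are binary. A \emph{secret} of the \textsc{HiddenPermutation} game consists of a string $z\in\{0,1\}^n$ and a permutation $\pi$ of $[n]$. The \emph{score} of a query $x\in\{0,1\}^n$ is
\[
f_{z,\pi}(x):=\max\{s\in[0..n]\mid x_{\pi(j)}=z_{\pi(j)}\text{ for all }j\le s\}.
\]
The player asks queries adaptively and has to name the secret. Let $H:=\log(2^n n!)$ be the information content of a secret. We study the following three quantities, which are defined formally in Section~\ref{sec:prelim}.
\begin{itemize}
\item $R(n,r)$ is the worst-case expected number of queries needed with $r$ random bits.
\item $A(n,r)$ is the worst-case number of queries needed with an $r$-bit hint.
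\item $p(n,t)$ is the best worst-case success probability with $t$ queries and unlimited randomness.
\end{itemize}
Afshani, Agrawal, Doerr, Doerr, Larsen, and Mehlhorn~\cite{AADDLM} proved that $R(n,0)=\Theta(n\log n)$ and that unlimited randomness lowers the complexity to $\Theta(n\log\log n)$. Our results are as follows.
\begin{enumerate}
\item[(1)] For every $r\ge0$ (Theorem~\ref{thm:coins}),
\[
R(n,r)=\Theta\Bigl(\frac{n\log n}{r+1}+n\log\log n\Bigr).
\]
If $r\to\infty$ and $r=o(\log n/\log\log n)$, then both $R(n,r)$ and $A(n,r)$ equal $(1+o(1))\,n\log n/r$.
\item[(2)] For every $0\le r<H$ (Theorem~\ref{thm:hints}),
\[
A(n,r)=\Theta\Bigl(\frac{n\log n}{r+1}+\max\{n-r,0\}\log\log n+\frac{H-r}{\log n}\Bigr).
\]
\item[(3)] If $2n\le t\le n\log\log n$, then $p(n,t)=2^{-n+\Theta(t/\log\log n)}$. If $t=\omega(n\log\log n)$ and $t=o(n\log n)$, then (Theorem~\ref{thm:tails})
\[
\log\frac1{1-p(n,t)}=n^{1-(1+o(1))n/t}\,\log n .
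\]
\end{enumerate}

By (2), the advice complexity has a long plateau. It falls to $\Theta(n\log\log n)$ within the first $\log n/\log\log n$ bits and stays there up to $r=(1-\eps)n$, for every fixed $\eps>0$. It becomes $O(n)$ only at $r=n-O(n/\log\log n)$. By (3), reliability is expensive: failure probability $2^{-n}$ takes $(1+o(1))\,n\log n/\log\log n$ queries.

The order of magnitude in (1) is attained by an explicit polynomial-time strategy. For the leading constant, the strategy uses a fixed table whose existence is shown by the probabilistic method.

There are two lower bounds. The first (Section~\ref{sec:few}) rests on the observation that a single well-chosen value $\pi(s+1)$ forces a given deterministic strategy to identify the whole set $\{\pi(1),\dots,\pi(s)\}$ before it can exceed score $s$. One secret can do this to each of $2^r$ strategies once in roughly every $2^r$ steps, and then none of them learns much more than $r$ bits per query. The second (Section~\ref{sec:many}) counts the secrets that one strategy can solve with a given budget. It strengthens the $\Omega(n\log\log n)$ bound of~\cite{AADDLM} to exponentially small success probabilities, by a considerably shorter argument that uses no potential function. The strategy is given in Section~\ref{sec:upper}, and Section~\ref{sec:main} combines the three parts.

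\subsection{Origin of the Question and Related Work}

The functions $f_{z,\pi}$ are the images of the benchmark function \textsc{LeadingOnes} under the symmetries of the hypercube. The number of evaluations needed to maximize them is their \emph{black-box complexity} in the sense of Droste, Jansen, and Wegener~\cite{DJW}; see~\cite{Survey} for a survey. Finding $z$ and finding the whole secret differ by at most $n$ queries, so (1) also holds for the black-box complexity.

Doerr and Winzen~\cite{DW} were the first to beat binary search, with $O(n\log n/\log\log n)$ queries, and the tight bounds are from~\cite{AADDLM}. Restricted classes of algorithms have been studied as well, among them unbiased~\cite{LW} and elitist~\cite{DL} ones. Lehre and Sudholt~\cite{LS} proved black-box lower bounds with tail estimates for parallel unary unbiased algorithms. We know of no earlier work on limited randomness or hints for this game.

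Two generic arguments apply. Running all $2^r$ strategies side by side gives $A(n,r)=\Omega(n\log n/2^r)$, which is no longer superlinear once $r\ge\log\log n$. Newman's sampling argument~\cite{Newman} shows that $O(\log n)$ random bits suffice for $O(n\log\log n)$ queries. These arguments leave an exponential gap for the number of bits needed, and by (1) neither is tight.

Trade-offs involving the number of random bits are known for oblivious routing~\cite{KPU}, communication protocols~\cite{CG}, and search on a line~\cite{Krizanc}. For a large class of online problems, Mikkelsen~\cite{Mikkelsen} showed that sublinear advice is no more useful than randomization. The plateau in (2) is a phenomenon of the same kind, but his theorems concern inputs composed of independent rounds, whereas here a single query can reveal information about any part of the secret reached so far. Hints about a hidden permutation are studied, for a different game, in~\cite{CKP}.

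We borrow several ideas. Learning many values of $\pi$ in parallel goes back to~\cite{DW}. Disjoint candidate sets arranged in levels, the test that flips the complement of their union, and the treatment of failures by promoting levels are from~\cite{AADDLM}. Our changes are a deterministic size reduction and a schedule driven by failures alone, which together confine all randomness to one hash function. The explicit hash function is a standard almost universal one in the style of~\cite{CW}. Lemma~\ref{lem:barrier} extends the deterministic adversary of~\cite{AADDLM}, which hides one value of $\pi$ among the candidates for the preceding value. The scales in Section~\ref{sec:many} correspond to the levels of~\cite{AADDLM}. Charging each operation essentially to one scale is familiar from cell-probe lower bounds~\cite{PD}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n$ is sufficiently large, $r$ and $t$ are integers, and all implied constants are absolute. We write $f$ for $f_{z,\pi}$. The arguments of $\pi$ are called \emph{ranks} and its values \emph{positions}. A query \emph{reaches} rank $j$ if its score is at least $j-1$, and it \emph{passes} rank $j$ if its score is at least $j$.

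The \emph{prefix of length $s$} of a secret is the sequence $(\pi(j),z_{\pi(j)})_{j\le s}$. It determines $\min\{f(x),s\}$ for every $x$. The \emph{agreement set} of a collection of strings is the set of positions in which they all have the same entry. For the empty collection it is $[n]$.

A \emph{deterministic strategy} is a finite decision tree with a query at every inner node, one child for each score, and a guess at every leaf. It \emph{solves} a secret with $t$ queries if it guesses that secret after at most $t$ queries.
\begin{itemize}
\item $R(n,r)$ is the least number $q$ for which there are $2^r$ deterministic strategies, each solving all secrets, whose average number of queries is at most $q$ on every secret.
\item $A(n,r)$ is the least $t$ for which there are $2^r$ deterministic strategies such that every secret is solved with $t$ queries by at least one of them.
\item $p(n,t)$ is the largest $p$ for which some distribution over deterministic strategies solves every secret with $t$ queries with probability at least $p$.
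\end{itemize}
Clearly $A(n,r)\le R(n,r)$, and both are non-increasing in $r$. A lower bound on $A(n,r)$ also applies to every strategy with $r$ random bits that has positive success probability on each secret.

A tree has at most $(n+1)^t$ leaves of depth at most $t$. Hence
\begin{equation}\label{eq:info}
A(n,r)\ge\frac{H-r}{\log(n+1)}.
\end{equation}
Once $z$ is known, flipping its $i$th bit gives a query of score $\pi^{-1}(i)-1$. So each value of $\pi^{-1}$ then costs one query.

For the lower bounds we use \emph{search strategies}. These are infinite decision trees that query every string on every branch. A search strategy \emph{finds $z$ by time $t$} if $z$ is among its first $t$ queries. We turn a deterministic strategy into a search strategy by letting it query the guessed string and then cycle through $\{0,1\}^n$. If the former solves a secret with $t$ queries, the latter finds $z$ by time $t+1$.

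\section{The Lower Bound for Few Bits}\label{sec:few}

We show that $2^r$ strategies can be slowed down simultaneously.

\begin{theorem}\label{thm:few}
For every $r\ge0$,
\[
A(n,r)\ \ge\ \frac{r+1}{r+2}\cdot\frac{\log n!}{r+\log(r+3)}-2n-2 .
\]
\end{theorem}

The hard secrets are built rank by rank. A small fraction of the ranks is used to obstruct the strategies in turn. The other ranks are left free, and they supply the information that has to be learned.

\paragraph{Barriers.}
Fix a secret, a search strategy $T$, and $s<n$. Let $\tau$ be the time of the first query of score greater than $s$. We say that $T$ \emph{meets a barrier at $s$} if the queries of score at least $s$ asked up to and including time $\tau$ have agreement set exactly $\{\pi(1),\dots,\pi(s)\}$.

Before time $\tau$ all these queries have score exactly $s$, so their agreement set contains $\pi(1),\dots,\pi(s+1)$. At a barrier, $\tau$ is therefore the first time at which the agreement set has only $s$ elements.

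\begin{lemma}\label{lem:barrier}
Let $T$ be a search strategy. Every prefix of length $s<n$ can be extended to a prefix of length $s+1$ such that $T$ meets a barrier at $s$ on every secret with the extended prefix.
\end{lemma}

\begin{proof}
Simulate $T$, answering each query $x$ with $\min\{f(x),s\}$. Let $y^1,y^2,\dots$ be the queries that receive the answer $s$. Let $C_u$ be the agreement set of $y^1,\dots,y^u$ with $\pi(1),\dots,\pi(s)$ removed. We have $C_1\ne\emptyset$, and $T$ eventually queries every string. So there is a least $u\ge2$ with $C_u=\emptyset$.

Choose $i\in C_{u-1}$, and put $\pi(s+1):=i$ and $z_i:=y^u_i$. The strings $y^1,\dots,y^{u-1}$ all differ from $y^u$ in position $i$. On any secret with the extended prefix they have score exactly $s$, while $y^u$ has a larger score. Thus the true run follows the simulation until $y^u$ is asked, and $C_u=\emptyset$ is the barrier condition.
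\end{proof}

\paragraph{The Hard Family.}
Let $T_1,\dots,T_M$ be search strategies, and let $m>M$ be an integer. For $a\in[M]$, rank $j$ is \emph{reserved for $T_a$} if $j\equiv m-M+a\pmod m$. All other ranks are \emph{free}.

The family $\F$ consists of the secrets obtained as follows. For $j=1,\dots,n$, if $j$ is free, let $\pi(j)$ be any unused position and put $z_{\pi(j)}:=0$. If $j$ is reserved for $T_a$, extend the current prefix as in Lemma~\ref{lem:barrier} applied to $T_a$, choosing the smallest admissible position.

Within $\F$, the values $\pi(1),\dots,\pi(s)$ determine the prefix of length $s$. Moreover,
\begin{equation}\label{eq:family}
\log|\F|=\sum_{j\text{ free}}\log(n-j+1)\ \ge\ \Bigl(1-\frac Mm\Bigr)\log n! .
\end{equation}
Indeed, the free ranks come first in each period, so they make up at least a $1-M/m$ fraction of every initial segment of $[n]$. Since $\log(n-j+1)$ is non-negative and decreasing in $j$, the inequality follows by partial summation.

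\begin{lemma}\label{lem:encode}
Each $T_a$ finds $z$ by time $t$ on at most $(m+1)^{t+2n}$ secrets of $\F$.
\end{lemma}

\begin{proof}
Let $s_1+1<\dots<s_K+1$ be the ranks reserved for $T_a$, and put $s_0:=0$ and $s_{K+1}:=n$. Then $1\le s_k-s_{k-1}\le m$ for all $k\in[K+1]$.

Consider a secret in $\F$ on which $T_a$ finds $z$ by time $t$, and let $x^1,x^2,\dots$ be the queries. For $k\in[K]$ let $\tau_k\le t$ be the time of the first query of score greater than $s_k$, and put $\tau_0:=1$. Let $P_k:=\{\pi(j)\mid s_{k-1}<j\le s_k\}$. We encode the secret by a word over $[0..m]$. For $k=1,\dots,K+1$ we write down
\begin{enumerate}
\item[(i)] if $k\le K$, the numbers $\max\bigl\{\min\{f(x^u),s_k\}-s_{k-1},\,0\bigr\}$ for $u=\tau_{k-1},\dots,\tau_k$, and then
\item[(ii)] for $j=s_{k-1}+1,\dots,s_k$, the place of $\pi(j)$ in the sorted set $P_k$.
\end{enumerate}
This gives $\tau_K-1+K+n\le t+2n$ symbols, which we pad with zeros to length $t+2n$. It remains to show that the word determines the secret.

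Let $k\in[K]$. Suppose that we have read the first $k-1$ parts of the word and know the prefix of length $s_{k-1}$, the time $\tau_{k-1}$, and all scores before that time. These scores are less than $s_k$. We continue the run of $T_a$ from $u=\tau_{k-1}$.

The earlier scores determine $x^u$. If the next symbol is positive, it gives $\min\{f(x^u),s_k\}$. If it is zero, then $f(x^u)\le s_{k-1}$, and the known prefix gives $f(x^u)$. In both cases we can update the agreement set of the queries of score at least $s_k$. Recall that $T_a$ meets a barrier at $s_k$. If the agreement set has more than $s_k$ elements, then $u<\tau_k$, the value $\min\{f(x^u),s_k\}$ is the true score, and we go on to $u+1$. Otherwise $u=\tau_k$, and the agreement set is $\{\pi(1),\dots,\pi(s_k)\}$. This yields $P_k$, and the symbols (ii) then yield the prefix of length $s_k$.

Finally, $P_{K+1}$ is the set of remaining positions, and the symbols (ii) for $k=K+1$ complete the secret.
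\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Take $M=2^r$ strategies attaining $A(n,r)$ and turn them into search strategies. Put $t:=A(n,r)+1$ and $m:=(r+2)M$. On every secret of $\F$, one of the strategies finds $z$ by time $t$. Lemma~\ref{lem:encode} gives
\[
|\F|\le M(m+1)^{t+2n}\le(m+1)^{t+2n+1}.
\]
The claim follows from \eqref{eq:family} and $m+1\le(r+3)2^r$.
\end{proof}

\section{The Randomized Strategy}\label{sec:upper}

We now match Theorem~\ref{thm:few}. For the application to long hints, we allow the strategy to stop after the first $k$ ranks.

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that the following holds for all $1\le r\le\frac12\log n$ and $k\in[n]$, with
\[
Q(k,r):=\Bigl(1+C\,\frac{\log(r+1)}r\Bigr)\frac{k\log n}{r}+C\bigl(k\log\log n+\sqrt n\log n\bigr).
\]
\begin{enumerate}
\item[(a)] There are $2^r$ deterministic strategies, each of which finds the prefix of length $k$ of every secret, whose average number of queries is at most $Q(k,r)$ on every secret.
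\item[(b)] If $t\ge Q(n,r)$, then $p(n,t)\ge1-2^{-n\log n/2^r}$.
\end{enumerate}
\end{theorem}

\subsection{A High Level View}

Let $B=2^{L-1}$ be a power of two. A \emph{labeling} is a map $h\colon[n]\to\{0,1\}^B$. The \emph{label} of position $i$ is $h(i)$ followed by the $\lceil\log n\rceil$-bit representation of $i-1$, so labels are distinct. Put
\[
b_0:=0,\qquad b_\ell:=2^{\ell-1}\quad(1\le\ell\le L),\qquad b_{L+1}:=B+\lceil\log n\rceil .
\]
The labeling is the only random choice. Given $h$, the strategy is the deterministic Algorithm~\ref{alg:main}. After $s$ steps it holds a string $x$ and \emph{candidate sets} $V_1,\dots,V_s$, each on one of the \emph{levels} $0,\dots,L+1$, with the following invariants.
\begin{enumerate}
\item[(I1)] $f(x)\ge s$.
\item[(I2)] The sets $V_1,\dots,V_s$ are pairwise disjoint, and $\pi(j)\in V_j$ for all $j\le s$.
\item[(I3)] The labels of the elements of a set on level $\ell$ agree in their first $b_\ell$ bits.
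\end{enumerate}
In particular, the sets on level $L+1$ are singletons. The subroutine $\Promote(\ell)$, described below, shrinks all sets on level $\ell$ and moves them to level $\ell+1$. It preserves the invariants and changes no other set.

\begin{algorithm}[ht]
$x\leftarrow0^n$\;
\For{$j=1,\dots,k$}{
  \For{$\ell=0,1,2,\dots$}{
    $U\leftarrow V_1\cup\dots\cup V_{j-1}$\;
    Obtain $y$ from $x$ by flipping all bits outside $U$, and query $x$ and $y$\;
    \lIf{exactly one of $x$ and $y$ passes rank $j$}{leave the inner loop}
    $\Promote(\ell)$\;
  }
  Replace $x$ by the one of $x$ and $y$ that passes rank $j$\;
  Put $V_j\leftarrow[n]\setminus U$ on level $0$\;
}
\lFor{$\ell=0,\dots,L$}{$\Promote(\ell)$}
\caption{Finding the prefix of length $k$, given a labeling $h$.}\label{alg:main}
\end{algorithm}

In step $j$, both $x$ and $y$ reach rank $j$. Exactly one of them passes it if and only if $\pi(j)\notin U$. If $\pi(j)\in U$, we say that the test \emph{fails}. After the calls $\Promote(0),\dots,\Promote(\ell)$, all existing sets are above level $\ell$. For $\ell=L$ this means $U=\{\pi(1),\dots,\pi(j-1)\}$, and the next test succeeds. Hence each step ends after at most $L+2$ tests and restores the invariants. At the end, $V_j=\{\pi(j)\}$ for all $j\le k$ and $f(x)\ge k$, so the prefix is known.

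Sets are promoted only when they are in the way. If the labels rarely collide, many sets accumulate on a high level before it is promoted, and they can then be reduced together at many bits per query.

\subsection{Size Reduction}

\begin{lemma}\label{lem:reduce}
Assume (I1) and (I2). Let $J\subseteq[s]$, and let each $V_j$ with $j\in J$ be partitioned into at most $q$ non-empty parts. With at most $|J|+q$ queries we can deterministically find, for all $j\in J$, the part that contains $\pi(j)$.
\end{lemma}

\begin{proof}
Call $j\in J$ \emph{open} if at least two parts of $V_j$ remain. While some rank is open, select one remaining part for every open rank, flip all selected parts in $x$, and query the result. By (I2), for $j\le s$ the position $\pi(j)$ is flipped only if it lies in the part selected for $j$.

If the score is $j-1<s$, then $j$ is open and $\pi(j)$ lies in its selected part. We discard the other parts of $V_j$. This happens at most $|J|$ times. If the score is at least $s$, we discard all selected parts. Then every open rank loses a part, so this happens at most $q-1$ times.
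\end{proof}

The subroutine $\Promote(\ell)$ has an integer parameter $\kappa_\ell\ge1$. It divides the bits $b_\ell+1,\dots,b_{\ell+1}$ of the labels into $\lceil(b_{\ell+1}-b_\ell)/\kappa_\ell\rceil$ chunks of at most $\kappa_\ell$ bits. For each chunk, it partitions every set $V_j$ on level $\ell$ by the value of that chunk, and it uses Lemma~\ref{lem:reduce} to replace $V_j$ by the part that contains $\pi(j)$.

Let $\Phi_\ell\le k$ be the number of steps that call $\Promote(\ell)$. There is one further call at the end, and each of the $k$ sets leaves level $\ell$ once. Therefore Algorithm~\ref{alg:main} asks at most
\begin{equation}\label{eq:cost}
2(L+2)k+\sum_{\ell=0}^L\Bigl\lceil\frac{b_{\ell+1}-b_\ell}{\kappa_\ell}\Bigr\rceil\bigl(k+2^{\kappa_\ell}\Phi_\ell\bigr)+b_{L+1}\max_\ell2^{\kappa_\ell}
\end{equation}
queries. We call the $\ell$th term of the sum the \emph{cost of level $\ell$}.

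\subsection{Failures}

Say that a step has \emph{depth} $\ell$ if its last promotion is $\Promote(\ell)$. Let $F_\ell$ be the number of steps of depth $\ell$, so that $\Phi_\ell=F_\ell+\dots+F_L$.

For $b\le B$ and real $m\ge1$, let $X(b,m)$ be the number of ranks $j\le k$ for which there is a rank $j'$ with $j-m\le j'<j$ such that $h(\pi(j))$ and $h(\pi(j'))$ agree in their first $b$ bits. This number depends only on $h$ and on $\pi(1),\dots,\pi(k)$.

\begin{lemma}\label{lem:failures}
For every labeling, every $\ell\in[L]$, and every $m\ge1$, we have $F_\ell\le k/m+X(b_\ell,m)$.
\end{lemma}

\begin{proof}
Let $j_1<j_2<\cdots$ be the steps of depth $\ell$. In step $j_i$, the test before $\Promote(\ell)$ fails and the test after it succeeds. So before this call, $\pi(j_i)$ lies in a set $V_{j_i'}$ on level $\ell$, where $j_i'<j_i$. By (I2) and (I3), $h(\pi(j_i))$ and $h(\pi(j_i'))$ agree in their first $b_\ell$ bits.

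For $i\ge2$, all sets of index less than $j_{i-1}$ are above level $\ell$ after step $j_{i-1}$. Hence $j_i'\ge j_{i-1}$, and so $\sum_i(j_i-j_i')\le k$. At most $k/m$ of these differences exceed $m$. For all other $i$, the rank $j_i$ is counted by $X(b_\ell,m)$.
\end{proof}

For $\ell\in[L]$ define
\[
Y_\ell:=\frac{b_\ell}2\,X\bigl(b_\ell,2^{b_\ell/4}\bigr)-2k\,2^{-b_\ell/4}.
\]
Lemma~\ref{lem:failures} with $m=2^{b_\ell/4}$ gives
\begin{equation}\label{eq:F}
F_\ell\le5k\,2^{-b_\ell/4}+2Y_\ell/b_\ell .
\end{equation}

\begin{lemma}\label{lem:moment}
For a fixed secret and a uniformly random labeling, $\E[2^{Y_\ell}]\le1$.
\end{lemma}

\begin{proof}
Write $b=b_\ell$ and $X=X(b,2^{b/4})$. Reveal $h(\pi(1)),\dots,h(\pi(k))$ in this order. Whatever the earlier values are, rank $j$ is counted by $X$ with probability at most $2^{b/4}2^{-b}$. Hence
\[
\E[2^{bX/2}]\le\bigl(1+2^{b/2}\,2^{-3b/4}\bigr)^k\le2^{2k2^{-b/4}},
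\]
where we used $1+y\le2^{2y}$ for $y\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $B$ be the least power of two that is at least $\max\{4r,\log n/r\}$. Then $B\le4\log n$ and $L=O(\log\log n)$. Call a level $\ell<L$ \emph{low} if $b_\ell\le\log n/r^2$, and \emph{middle} otherwise. We choose
\[
\kappa_\ell:=
\begin{cases}
1&\text{if $\ell$ is low},\\
\lceil\min\{b_\ell,r\}/4\rceil&\text{if $\ell$ is middle},\\
\max\{1,\,r-\lceil2\log r\rceil\}&\text{if }\ell=L.
\end{cases}
\]

\begin{lemma}\label{lem:total}
Fix a secret. Let $h$ be drawn from any distribution with $\E[Y_\ell]\le2k\log n/2^r$ for all $\ell\in[L]$. If $C$ is large enough, Algorithm~\ref{alg:main} asks at most $Q(k,r)$ queries in expectation.
\end{lemma}

\begin{proof}
The first term of \eqref{eq:cost} is $O(k\log\log n)$. The last term is $O(\sqrt n\log n)$, since $\kappa_\ell\le r\le\frac12\log n$. Summing \eqref{eq:F} over the levels $\ell,\dots,L$ gives
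\begin{equation}\label{eq:Phi}
\E[\Phi_\ell]=O\Bigl(k\,2^{-b_\ell/4}+\frac{k\log n}{2^r\,b_\ell}\Bigr)\qquad\text{for }\ell\in[L].
\end{equation}

For a low level we only use $\Phi_\ell\le k$. Its cost is at most $3k(b_{\ell+1}-b_\ell)$, so the low levels together cost $O(k+k\log n/r^2)$.

For a middle level, \eqref{eq:Phi} gives $\E[\Phi_\ell]=O(k2^{-b_\ell/4}+kr^22^{-r})$, and hence $2^{\kappa_\ell}\E[\Phi_\ell]=O(k)$. The level has $O(1+b_\ell/r)$ chunks. So the middle levels together have expected cost
\[
O(kL+kB/r)=O(k\log\log n+k\log n/r^2).
\]

For level $L$, the choice of $B$ and \eqref{eq:Phi} give $\E[\Phi_L]=O(kr2^{-r})$. Since $2^{\kappa_L}=O(2^r/r^2)$, its expected cost is at most
\[
\Bigl(\frac{\log n}{\kappa_L}+2\Bigr)\Bigl(1+O\Bigl(\frac1r\Bigr)\Bigr)k
=\Bigl(1+O\Bigl(\frac{\log(r+1)}r\Bigr)\Bigr)\frac{k\log n}r+O(k).
\]
Adding these bounds proves the lemma.
\end{proof}

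For part (a) of the theorem, draw $2^r$ independent uniform labelings. Fix $\pi(1),\dots,\pi(k)$ and $\ell\in[L]$. By Lemma~\ref{lem:moment}, independence, and Markov's inequality, the sum of the $2^r$ values of $Y_\ell$ exceeds $2k\log n$ with probability at most $n^{-2k}$. There are at most $Ln^k<n^{2k}$ such events. So there is a fixed list of $2^r$ labelings for which none of them occurs. The uniform distribution on this list satisfies the hypothesis of Lemma~\ref{lem:total} for every secret.

For part (b), let $k=n$, fix a secret, and draw one uniform labeling. By Lemma~\ref{lem:moment}, the probability that $Y_\ell>2n\log n/2^r$ for some $\ell$ is at most $L\,2^{-2n\log n/2^r}\le2^{-n\log n/2^r}$. For every other labeling, Lemma~\ref{lem:total} applied to the point mass on that labeling shows that $Q(n,r)$ queries suffice.\qed

\subsection{An Explicit Labeling}\label{sec:explicit}

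If we give up the leading constant, bounds on pairwise collisions are enough.

\begin{lemma}\label{lem:explicit}
For $2\le r\le\frac12\log n$ there is a polynomial-time strategy that uses at most $r$ random bits and solves every secret with $O(n\log n/r+n\log\log n)$ queries in expectation.
\end{lemma}

\begin{proof}
Let $\rho$ be the largest power of two with $\rho\le r/2$, and let $B$ be the least power of two that is at least $\max\{\rho,\log n/\rho\}$. Identify $\{0,1\}^B$ linearly with the field $\mathbb F_{2^B}$. Since $B\rho\ge\log n$, we can assign to the positions $i$ distinct polynomials $P_i$ of degree less than $\rho$ over this field. Fix a set $S$ of $2^\rho$ field elements, draw $\alpha,\beta\in S$ independently and uniformly, and put $h(i):=\beta P_i(\alpha)$. We run Algorithm~\ref{alg:main} with $k=n$.

For $i\ne i'$, the equality $h(i)=h(i')$ requires $\beta=0$ or $P_i(\alpha)=P_{i'}(\alpha)$. It therefore has probability at most $\rho2^{-\rho}=O(2^{-\rho/2})$. Lemma~\ref{lem:failures} with $m=2^{\rho/4}$ gives $\E[\Phi_L]=O(n2^{-\rho/4})$. With $\kappa_L:=\lceil\rho/4\rceil$, level $L$ has expected cost $O(n\log n/r)$.

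If $B>\rho$, then $B\le2\log n/\rho$. We take $\kappa_\ell:=1$ for all $\ell<L$, and these levels together cost $O(nB)=O(n\log n/r)$.

If $B=\rho$, then $\beta$ is uniform over the field. For $b\le B$, the first $b$ bits of $h(i)$ and $h(i')$ then agree with probability at most $\rho2^{-\rho}+2^{-b}=O(2^{-b/2})$. Lemma~\ref{lem:failures} with $m=2^{b_\ell/4}$, summed over the levels, gives $\E[\Phi_\ell]=O(n2^{-b_\ell/4})$ for $\ell\in[L]$. With $\kappa_\ell:=\max\{1,\lceil b_\ell/4\rceil\}$, each level $\ell<L$ has expected cost $O(n)$.

In both cases $L=O(\log\log n)$, and the remaining terms of \eqref{eq:cost} are $O(n\log\log n)$. The field has polynomial size, so all computations take polynomial time.
\end{proof}

\section{The Lower Bound for Many Bits}\label{sec:many}

A single query finds $z$ on $n!$ of the $2^nn!$ secrets. We show that each further factor of two costs $\Omega(\log\log n)$ queries on average.

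\begin{theorem}\label{thm:count}
For $t\ge n$, a search strategy finds $z$ by time $t$ on at most $n!\,2^{O(t/\log\log n)}$ secrets.
\end{theorem}

Fix the strategy, and let $\Sol$ be the set of secrets on which it finds $z$ by time $t$. For a secret in $\Sol$, let $x^1,\dots,x^t$ be the first $t$ queries.

We cut the ranks into blocks and look at the ranks at which a query stops before the strategy has passed their block. If there are few such ranks, the strategy has been lucky with most bits of $z$, and few secrets allow this. If there are many, the strategy has located their positions in disjoint sets. It must then have learned a great deal from scores that were within one block length of the best score at the time. This cannot happen for all block lengths at once.

\paragraph{Blocks and Exposed Ranks.}
Fix a block length $m\in[n]$. Put $K:=\lceil n/m\rceil$ and $n_k:=\min\{km,n\}$. For $k\in[K]$, the $k$th \emph{block} is $I_k:=\{n_{k-1}+1,\dots,n_k\}$, and $\tau_k\le t$ is the time of the first query of score at least $n_k$.

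Let $j\in I_k$. We call $j$ \emph{exposed} if one of $x^1,\dots,x^{\tau_k}$ has score $j-1$. Let $D_j$ be the complement of the agreement set of those queries among $x^1,\dots,x^{\tau_k}$ that reach $j$.

\begin{lemma}\label{lem:D}
For $j\in I_k$ the following hold.
\begin{enumerate}
\item[(i)] $D_j$ contains none of $\pi(1),\dots,\pi(j-1)$.
\item[(ii)] $\pi(j)\in D_j$ if and only if $j$ is exposed.
\item[(iii)] If $j<n_k$, then $D_j\supseteq D_{j+1}$.
\item[(iv)] $z_{\pi(j)}=x^{\tau_k}_{\pi(j)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A query that reaches $j$ agrees with $z$ in $\pi(1),\dots,\pi(j-1)$, which gives (i). The query $x^{\tau_k}$ passes $j$, which gives (iv). A query that reaches $j$ differs from $x^{\tau_k}$ in position $\pi(j)$ exactly if its score is $j-1$, which gives (ii). A query that reaches $j+1$ also reaches $j$, which gives (iii).
\end{proof}

\subsection{Few Exposed Ranks}

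\begin{lemma}\label{lem:fewexposed}
At most $n!\,4^N(n+1)^{K(\log n+1)}$ secrets in $\Sol$ have at most $N$ exposed ranks.
\end{lemma}

\begin{proof}
Let $d_j$ be the largest power of two that is at most $|D_j|$, with $d_j:=0$ if $D_j$ is empty. We call $d=(d_1,\dots,d_n)$ the \emph{profile} of the secret. By Lemma~\ref{lem:D}, we have $d_j\le n-j+1$, and $d$ is non-increasing on each block. A profile is thus determined by how often each of the at most $\log n+1$ non-zero values occurs in each block. So there are at most $(n+1)^{K(\log n+1)}$ profiles.

Fix a profile $d$ and a set $J\subseteq[n]$. We claim that the number of secrets in $\Sol$ with profile $d$ and set of exposed ranks $J$ is at most
\begin{equation}\label{eq:weight}
\prod_{j\in J}4d_j\ \prod_{j\notin J}(n-j+1-d_j).
\end{equation}
This implies the lemma, because the sum of \eqref{eq:weight} over all $J$ with $|J|\le N$ is at most
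\[
4^N\prod_{j=1}^n\bigl(d_j+(n-j+1-d_j)\bigr)=4^Nn! .
\]

We prove the claim block by block. Among the secrets in question, fix the prefix of length $n_{k-1}$. We bound the number of its extensions to length $n_k$ by the factors of \eqref{eq:weight} with $j\in I_k$.

For $j\in J\cap I_k$, let $y^j$ be the first query that reaches $j$. A position \emph{enters} $D_j$ at the first time at which a query reaching $j$ differs from $y^j$ in this position. Order $D_j$ by time of entry, breaking ties by position. The \emph{ticket} of $j$ consists of the place of $\pi(j)$ in this order and one bit that tells whether $y^j$ passes $j$. Since $|D_j|<2d_j$, there are at most $4d_j$ possible tickets.

We show that the prefix and the tickets determine $\tau_k$, the queries $x^1,\dots,x^{\tau_k}$, and the scores before time $\tau_k$. Suppose that the run is known before time $u\le\tau_k$, so that $x^u$ is known. If $f(x^u)<n_{k-1}$, the prefix reveals this and gives the score. Otherwise we go through the ranks $j\in I_k$ in increasing order, as long as $x^u$ reaches them, and decide whether $x^u$ passes $j$.
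\begin{itemize}
\item If $j\notin J$, then $x^u$ passes $j$, because $j$ is not exposed.
\item If $j\in J$, we know $y^j$ and the initial segment of $D_j$ that has entered up to and including time $u$. If the place on the ticket lies in this segment, we know $\pi(j)$. If not, $x^u$ agrees with $y^j$ in position $\pi(j)$. In both cases we know whether $x^u$ and $y^j$ agree in position $\pi(j)$, and the bit on the ticket tells whether $x^u$ passes $j$.
\end{itemize}
Either we find the score of $x^u$, or $x^u$ passes all of $I_k$ and $u=\tau_k$.

Consequently the tickets determine all sets $D_j$ with $j\in I_k$ and all values $\pi(j)$ with $j\in J\cap I_k$. Choose the remaining values $\pi(j)$ of the block in increasing order of $j$. By Lemma~\ref{lem:D}(i) and (ii), each must avoid the two disjoint sets $\{\pi(1),\dots,\pi(j-1)\}$ and $D_j$. This leaves at most $n-j+1-d_j$ choices. The bits $z_{\pi(j)}$ follow from Lemma~\ref{lem:D}(iv).
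\end{proof}

\subsection{Many Exposed Ranks}

The \emph{record} at time $u$ is $\mu_u:=\max_{v\le u}f(x^v)$, and the \emph{lag} is $\lambda_u:=\mu_u-f(x^u)$. These numbers do not depend on $m$. Put
\[
c_m:=\sum_{u\in[t]:\ \lambda_u<m}\log(\lambda_u+1).
\]

\begin{lemma}\label{lem:manyexposed}
Let $N\ge K$ and $c\ge0$. At most $n!\,2^{6t+2c}(K/N)^N$ secrets in $\Sol$ have at least $N$ exposed ranks and satisfy $c_m\le c$.
\end{lemma}

\begin{proof}
The \emph{sketch} of a secret consists of the sequence of its $t$ records and the sequence of its $t$ lags, where every lag of at least $m$ is replaced by the symbol $*$.

We first count the sketches with $c_m\le c$. The records are non-decreasing, so there are at most $\binom{t+n}n\le2^{t+n}$ record sequences. Give $*$ weight $1$ and a lag $\lambda$ weight $(\lambda+1)^{-2}$, and give a sequence the product of the weights of its symbols. The weights of all symbols sum to less than $3$, so those of all sequences sum to less than $3^t$. A sequence with $c_m\le c$ has weight at least $2^{-2c}$. Hence there are at most $2^{t+n}3^t2^{2c}$ sketches.

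Fix a sketch. It determines the times $\tau_k$. Let $u\le\tau_k$ be a time with $\lambda_u\ge m$. Then $u<\tau_k$, because the lag at time $\tau_k$ is zero, and therefore
\[
f(x^u)\le n_k-1-m<n_{k-1}.
\]
So every score of at least $n_{k-1}$ up to time $\tau_k$ can be read off the sketch. In particular, the sketch determines the exposed ranks. Let $N_k$ be their number in $I_k$, and suppose that $N':=\sum_kN_k\ge N$.

Now fix, in addition, the prefix of length $n_{k-1}$. It supplies the scores that the sketch omits up to time $\tau_k$. We can thus replay the run up to that time and compute $D_j$ for all $j\in I_k$. Put $W_j:=D_j\setminus D_{j+1}$ for $n_{k-1}<j<n_k$, and $W_{n_k}:=D_{n_k}$. By Lemma~\ref{lem:D}, these sets are pairwise disjoint, $\pi(j)\in W_j$ for every exposed $j$, and the positions determine the bits. By the inequality of arithmetic and geometric means, the prefix has at most
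\[
(n/N_k)^{N_k}\,n^{|I_k|-N_k}=n^{|I_k|}\,N_k^{-N_k}
\]
extensions to length $n_k$, where powers with exponent zero are read as $1$.

The number of secrets with the given sketch is therefore at most
\[
n^n\prod_{k=1}^KN_k^{-N_k}\le n^n(K/N')^{N'}\le e^n\,n!\,(K/N)^N .
\]
Here we used the convexity of $y\log y$, then $N'\ge N\ge K$ and $n^n\le e^nn!$. Finally, $t\ge n$ gives $e^n2^{t+n}3^t\le(12e)^t\le2^{6t}$.
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:count}}

Let $\M$ be the set of all numbers $m=2^{2^i}$, with $i$ an integer, such that $2^{\sqrt{\log n}}\le m\le n$. Its size is $w=\Theta(\log\log n)$. For a fixed lag $\lambda$, the numbers $\log(\lambda+1)/\log m$ with $m\in\M$ and $m>\lambda$ are at most $1$ and halve from one $m$ to the next. Their sum is at most $2$. Hence every secret in $\Sol$ satisfies
\[
\sum_{m\in\M}\frac{c_m}{\log m}\le2t ,
\]
and we can assign to it a block length $m\in\M$ with $c_m\le(2t/w)\log m$.

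Fix $m\in\M$ and put $N:=10t/w$. Since $K\le2n/m$ and $t\ge n$, we have $K/N\le w/(5m)\le m^{-1/2}$. By Lemma~\ref{lem:manyexposed}, the number of secrets assigned to $m$ that have at least $N$ exposed ranks is at most
\[
n!\;2^{6t+(4t/w)\log m-(5t/w)\log m}=n!\;2^{t(6-(\log m)/w)}\le n! ,
\]
because $\log m\ge\sqrt{\log n}\ge6w$ for large $n$. By Lemma~\ref{lem:fewexposed}, the number of the other secrets assigned to $m$ is at most
\[
n!\;2^{20t/w+O(K\log^2n)}=n!\;2^{O(t/w)},
\]
because $K\le2n\,2^{-\sqrt{\log n}}$. Summing over the $w$ block lengths gives $|\Sol|\le n!\,2^{O(t/\log\log n)}$.\qed

\section{The Trade-offs}\label{sec:main}

We now derive the results announced in the introduction. Put $r_0:=\lfloor\frac12\log n\rfloor$.

\subsection{Random Bits}

\begin{theorem}\label{thm:coins}
For every $r\ge0$ we have $R(n,r)=\Theta\bigl(n\log n/(r+1)+n\log\log n\bigr)$, and this order is attained by a polynomial-time strategy. If $r\to\infty$ and $r=o(\log n/\log\log n)$, then $R(n,r)$ and $A(n,r)$ are both $(1+o(1))\,n\log n/r$.
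\end{theorem}

\begin{proof}
For $r\ge2$, the upper bound is Lemma~\ref{lem:explicit} with $\min\{r,r_0\}$ bits. For $r\le1$, take the strategy for two bits and fix these bits, which increases the bound by a factor of at most four.

For the lower bound, Markov's inequality and averaging show that one of the $2^r$ strategies attaining $R(n,r)$ solves half of all secrets with at most $2R(n,r)$ queries. By Theorem~\ref{thm:count}, this forces $R(n,r)=\Omega(n\log\log n)$. Theorem~\ref{thm:few} then gives $n\log n/(r+1)=O(R(n,r)+n)=O(R(n,r))$.

In the stated range of $r$, the lower bound of Theorem~\ref{thm:few} and the upper bound $Q(n,r)$ of Theorem~\ref{thm:upper}(a) are both $(1+o(1))\,n\log n/r$.
\end{proof}

The order of magnitude stays the same if $r$ bounds only the expected number of coin tosses on each secret. Indeed, by Markov's inequality, such a strategy with expected cost at most $q$ has on every secret a run with at most $3r$ tosses and at most $3q$ queries. Hence $A(n,3r)\le3q$, and the same proof applies.

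\subsection{Hints}

\begin{theorem}\label{thm:hints}
For every $0\le r<H$,
\[
A(n,r)=\Theta\Bigl(\frac{n\log n}{r+1}+\max\{n-r,0\}\log\log n+\frac{H-r}{\log n}\Bigr).
\]
\end{theorem}

\begin{proof}
Write $A=A(n,r)$. For the \emph{lower bound} we show that each term is $O(A)$. For the third term this is \eqref{eq:info}. That inequality also gives $A\ge1$, and it gives $A=\Omega(n)$ if $r\le H/2$. For $r\le H/2$ the first term is $O(A+n)=O(A)$ by Theorem~\ref{thm:few}, and for $r>H/2$ it is $O(1)$. For the second term assume $r<n$, and put $t:=\max\{A+1,n\}=O(A)$. The $2^r$ strategies together solve all secrets, so Theorem~\ref{thm:count} gives
\[
2^r\,n!\,2^{O(t/\log\log n)}\ge2^nn! .
\]
Hence $(n-r)\log\log n=O(A)$.

For the \emph{upper bound} we distinguish three ranges. If $r\le n/2$, we use $A\le R(n,r)$ and Theorem~\ref{thm:coins}.

For $n/2<r<n$ we use the following inequality, which holds for every $k\in[n]$:
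\begin{equation}\label{eq:longhint}
A(n,\,n-k+r_0)\le Q(k,r_0)+n .
\end{equation}
To see this, let the first $r_0$ bits of the hint select the fastest of the strategies from Theorem~\ref{thm:upper}(a). This strategy finds the prefix of length $k$. The other $n-k$ bits list the entries of $z$ outside $\{\pi(1),\dots,\pi(k)\}$ from left to right. Then $z$ is known, and $n$ more queries reveal $\pi$. With $k=n-r+r_0$, inequality \eqref{eq:longhint} gives $A=O((n-r)\log\log n+n)$. This suffices, since $n=O((H-r)/\log n)$ in this range.

If $n\le r<H$, put $t:=\min\{n,\lceil(H-r)/\log(n/e)\rceil\}$. The hint contains $z$, and $t$ queries reveal $\pi^{-1}(1),\dots,\pi^{-1}(t)$. This leaves $(n-t)!$ permutations. If $t<n$, then
\[
\frac{n!}{(n-t)!}\ge(n!)^{t/n}\ge(n/e)^t\ge2^{H-r}.
\]
So in all cases $(n-t)!\le2^{r-n}$, and the remaining $r-n$ bits of the hint single out $\pi$. Thus $A=O(1+(H-r)/\log n)$, and the constant is absorbed by the first term.
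\end{proof}

\subsection{Success and Failure Probabilities}

\begin{theorem}\label{thm:tails}
The optimal success probability satisfies the following.
\begin{enumerate}
\item[(a)] If $2n\le t\le n\log\log n$, then $p(n,t)=2^{-n+\Theta(t/\log\log n)}$.
\item[(b)] If $t=\omega(n\log\log n)$ and $t=o(n\log n)$, then
\[
\log\frac1{1-p(n,t)}=n^{1-(1+o(1))n/t}\,\log n .
\]
\end{enumerate}
In particular, the least $t$ with $p(n,t)\ge1-2^{-n}$ is $(1+o(1))\,n\log n/\log\log n$.
\end{theorem}

\begin{proof}
(a) The upper bound follows by averaging over all secrets and applying Theorem~\ref{thm:count} with $t+1$ in place of $t$. For the lower bound, let $k:=\lfloor\delta t/\log\log n\rfloor$, where the constant $\delta\in(0,1)$ is so small that $Q(k,r_0)\le t/2$. By \eqref{eq:longhint}, a hint of $n-k+r_0$ bits lets us solve every secret with $t$ queries. Guessing the hint succeeds with probability at least $2^{-n+k-r_0}$, and $k-r_0=\Omega(t/\log\log n)$.

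(b) Write $p=p(n,t)$ and $\gamma:=n\log n/t$. Then $\gamma\to\infty$ and $\gamma=o(\log n/\log\log n)$. The claim is that
\[
\log\frac1{1-p}=2^{-(1+o(1))\gamma}\,n\log n .
\]
Fix $\eps\in(0,1)$. For $r:=\lceil(1+\eps)\gamma\rceil$ and large $n$ we have $Q(n,r)\le t$. So Theorem~\ref{thm:upper}(b) gives $\log\frac1{1-p}\ge2^{-r}n\log n$.

For $r':=\lfloor(1-\eps)\gamma\rfloor$ and large $n$, Theorem~\ref{thm:few} gives $A(n,r')>t$. Draw $2^{r'}$ deterministic strategies independently from a distribution attaining $p$. For every outcome, some secret is solved with $t$ queries by none of them. By the union bound, $2^H(1-p)^{2^{r'}}\ge1$, that is, $\log\frac1{1-p}\le2^{-r'}H$. Since $H=(1+o(1))\,n\log n$ and $\eps$ is arbitrary, the claim follows.

For the last statement, apply (b) with $\gamma\sim(1\pm\eps)\log\log n$ and use that $p(n,t)$ is non-decreasing in $t$.
\end{proof}

\end{document}
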